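\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{url}
\usepackage{hyperref}

\newcommand{\vh}{\textit{\textsf{VH}}}
\newcommand{\tc}{\textit{\textsf{TC}}}
\newcommand{\uv}{\textit{\textsf{U}}}
\newcommand{\ang}[1]{\langle#1\rangle}
\newcommand{\vph}{\varphi}
\newcommand{\type}{{\rm Type}}
\newcommand{\fresh}{\mathbin{\#}}
\newcommand{\bool}{\textsf{Bool}}
\newcommand{\ep}{\mathbin{\varepsilon}}
\newcommand{\ax}[1]{\textup{\texttt{ax-#1}}}
\newcommand{\df}[1]{\textup{\texttt{df-#1}}}
\newcommand{\zfc}{\textup{\textsf{ZFC}}}
\newcommand{\setmm}{\textup{\texttt{set.mm}}}
\newcommand{\sys}{\mathsf{S}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\std}{\mathrm{St}}

\begin{document}

\mainmatter

\title{Completeness and Independence for the \zfc\ Core of Metamath}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Completeness and Independence for Metamath}
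\institute{}

\maketitle

\begin{abstract}
Carneiro showed how to turn a model of \zfc\ into a model of the Metamath database \setmm. We prove a converse for the core of that database, meaning its primitive logical, class and \zfc\ axioms. A statement, with any hypotheses and distinct variable conditions, is provable exactly when it holds in all the models built from models of \zfc\ with additional predicates. We also determine which of the four auxiliary logical axioms the core needs. The axiom \ax{10} is redundant, because of the form of the replacement axiom. For statements whose set variables are pairwise distinct, \ax{11} and \ax{13} can be dropped as well. If \zfc\ is consistent, each of \ax{11}, \ax{12} and \ax{13} is independent of the rest of the core. For predicate calculus alone these independence proofs need no assumption, and they answer two questions left open by Jubin.
\end{abstract}

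\section{Introduction}\label{sec:intro}

A Metamath proof manipulates schemes \cite{metamath}. In the database \setmm\ \cite{setmm}, the letter $\vph$ stands for an unknown formula and the letters $x,y$ stand for unknown variables, which may coincide unless a distinct variable condition forbids it. A scheme must have one proof that covers all of its instances. The completeness theorem of first-order logic therefore does not tell us which schemes are provable.

Carneiro \cite{carneiro} introduced models for Metamath, and his principal example builds a model of \setmm\ from a model of \zfc\ \cite[Theorem~4]{carneiro}. This gives a necessary condition for provability. His completeness theorem \cite[\S4.2]{carneiro} does not make the condition sufficient, since it uses a model made of strings, and it applies only to statements with no hypotheses and all variables distinct. The other completeness theorem in this area is due to Megill \cite{megill}. It allows variables to coincide, but concerns predicate calculus without hypotheses, classes or set theory.

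In this paper we show that the condition is sufficient, once the model of \zfc\ is allowed to carry extra predicates which may appear in the replacement scheme. We work with the system $\sys$ of primitive axioms of \setmm\ given in Sect.~\ref{sec:core}. Our main result, Theorem~\ref{thm:main}, says that \emph{an arbitrary statement is a theorem of $\sys$ if and only if it holds in every model obtained in this way}. Along the way we remove both restrictions from Carneiro's general completeness theorem, for systems with infinitely many variables of each type (Theorem~\ref{thm:general}).

\subsection{The auxiliary axioms}\label{sec:introaux}

The logic of \setmm\ is a system of Tarski \cite{tarski,km}, together with four auxiliary axioms \ax{10}, \ax{11}, \ax{12} and \ax{13}. These add no first-order theorems and are present to make more schemes provable, so it is natural to ask which of them a completeness theorem requires.

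For predicate calculus, independence results for forms of \ax{12} are due to Monk \cite{monk} and Arpiainen \cite[item~9a]{award}. The closest work to ours is that of Jubin \cite{jubin}, who studies a variant called TMM. He leaves open the independence of three of its axioms: \textsf{ALLcomm}, which is \ax{11}; \textsf{genEq}, the counterpart of \ax{13}; and \textsf{ALLeq}. The corrected version of his paper announces proofs for \textsf{ALLeq} and for the counterpart of \ax{10}. We prove the independence of \textsf{ALLcomm} and \textsf{genEq} (Corollary~\ref{cor:tmm}).

We also answer the question in the presence of set theory (Corollary~\ref{cor:exact}). If \zfc\ is consistent, each of \ax{11}, \ax{12} and \ax{13} is independent in $\sys$. On the other hand, \ax{10} can be derived with the help of replacement. So can the case of \ax{11} in which the two variables are distinct. As a result, a theorem of $\sys$ whose set variables are pairwise distinct needs no auxiliary axiom except \ax{12}.

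Section~\ref{sec:fdef} fixes the system and generalizes Carneiro's construction. Section~\ref{sec:ex} gives the standard models and several nonstandard ones. Section~\ref{sec:application} treats independence, redundancy and completeness, in that order.

\section{Formal definition}\label{sec:fdef}

\subsection{Metamath recap}\label{sec:recap}

The following notions come from \cite[\S2]{carneiro}. We assume throughout that there are infinitely many variables of each variable type.

\begin{enumerate}
\item An \emph{expression} $e$ is a string of constants and variables beginning with a typecode $\type(e)$, and ${\cal V}(e)$ is its set of variables. For a variable $v$, $\vh_v$ is the expression $\ang{\type(v),v}$. The set $\tc$ consists of the typecodes of variables and of conclusions of axioms.

\item A \emph{statement} $\Sigma=\ang{D,H,A}$ has a finite set $H$ of hypotheses, a conclusion $A$, and a set $D$ of two-element sets of variables occurring in these. The variables that do not occur in $\Sigma$ are \emph{dummies}. Let $D^*$ be $D$ together with all two-element sets of variables that contain a dummy. Two variables are \emph{distinct} if they form a pair in $D^*$.

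\item The \emph{closure} of $H$ relative to $D^*$ is the least set $K$ containing $H$ and every $\vh_v$, with the following property. Suppose that $\ang{D',H',A'}$ is an axiom and $\sigma$ is a substitution mapping $H'$ and every $\vh_v$ into $K$. Suppose also that for $\{\alpha,\beta\}\in D'$, every variable of $\sigma(\alpha)$ is distinct from every variable of $\sigma(\beta)$. Then $\sigma(A')\in K$. We call $\Sigma$ a \emph{theorem} if $A\in K$. After renaming dummies, a theorem can be used in a proof just like an axiom.

\item An \emph{interpretation} has a set $\uv_c$ for each $c\in\tc$, and a symmetric \emph{freshness relation} $\fresh$ on the disjoint union of these sets. For every finite set of values, each variable type must have a value fresh for all of them. A \emph{valuation} $\mu$ gives each variable a value of its type. For each $\mu$, the interpretation has a partial map $\eta_\mu$ on expressions, such that:
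\begin{itemize}
\item $\eta_\mu(e)\in\uv_{\type(e)}$ when it is defined, and $\eta_\mu(\vh_v)=\mu(v)$;
\item $\eta_\mu(e)$ depends only on the values of $\mu$ on ${\cal V}(e)$, and is fresh for anything that is fresh for all these values;
\item $\eta_\mu(\sigma(e))=\eta_{\sigma(\mu)}(e)$ whenever $\sigma(\mu):v\mapsto\eta_\mu(\sigma(\vh_v))$ is a valuation.
\end{itemize}

\item $\Sigma$ \emph{holds} in an interpretation if $\eta_\mu(A)$ is defined whenever $\eta_\mu$ is defined on $H$ and $\mu(\alpha)\fresh\mu(\beta)$ for all $\{\alpha,\beta\}\in D$. A \emph{model} is an interpretation in which the axioms hold. Every theorem holds in every model; this is \emph{soundness} \cite[Theorem~1]{carneiro}.

\item When expressions are syntax trees, an interpretation is given by one operation $\pi_a$ for each syntax axiom $a$ \cite[Theorem~2]{carneiro}. A value that is fresh for all the arguments of $\pi_a$ must be fresh for its result. Trees are evaluated recursively, and $\eta_\mu(\vdash\theta)$ is defined when the value of $\theta$ lies in a chosen set $\uv_\vdash\subseteq\uv_\mathrm{wff}$.
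\end{enumerate}

\subsection{The core of \setmm}\label{sec:core}

The system $\sys$ is a tree formal system with countably many set, class and wff variables. A class term is a set variable, a class variable, or $\{x\mid\vph\}$. A wff is a wff variable, or has one of the forms $B=C$, $B\in C$, $\lnot\vph$, $\vph\to\psi$ and $\forall x\,\vph$, where $B,C$ are class terms. The other connectives and $\exists$ are abbreviations. A wff is \emph{pure} if all its atomic subformulas have the form $x=y$ or $x\in y$. A statement is \emph{unbundled} if its set variables are pairwise distinct.

The \emph{logical axioms} are the axioms \ax{1}, \ax{2}, \ax{3} and \ax{mp} of classical propositional calculus, the rule \ax{gen} which passes from $\vph$ to $\forall x\,\vph$, and the first block of Table~\ref{tab:ax}. The \emph{class axioms} form the second block. The \emph{set axioms} are \ax{rep} and six pure unbundled statements expressing extensionality, power set, union, regularity, infinity and choice, as in \cite[\S3.3]{carneiro}. Together with the pure instances of \ax{rep}, these six axiomatize \zfc. We write $\sys_0$ for $\sys$ without \ax{10}, \ax{11} and \ax{13}.

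\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}\hline
Label & In \cite{carneiro} & Conclusion & Distinct pairs\\ \hline
\ax{4} & \ax{5} & $\forall x(\vph\to\psi)\to(\forall x\,\vph\to\forall x\,\psi)$ & \\
\ax{5} & \ax{17} & $\vph\to\forall x\,\vph$ & $x\vph$\\
\ax{6} & \ax{9} & $\exists x\,x=y$ & \\
\ax{7} & \ax{8} & $x=y\to(x=z\to y=z)$ & \\
\ax{8} & \ax{13} & $x=y\to(x\in z\to y\in z)$ & \\
\ax{9} & \ax{14} & $x=y\to(z\in x\to z\in y)$ & \\
\ax{10} & \ax{6} & $\lnot\forall x\,\vph\to\forall x\lnot\forall x\,\vph$ & \\
\ax{11} & \ax{7} & $\forall x\forall y\,\vph\to\forall y\forall x\,\vph$ & \\
\ax{12} & \ax{11} & $x=y\to(\forall y\,\vph\to\forall x(x=y\to\vph))$ & \\
\ax{13} & \ax{12} & $\lnot x=y\to(y=z\to\forall x\,y=z)$ & \\ \hline
\df{clab} & & $x\in\{y\mid\vph\}\leftrightarrow\forall z(z=x\to\forall y(y=z\to\vph))$ & $zx,zy,z\vph$\\
\df{cleq} & & $B=C\leftrightarrow\forall x(x\in B\leftrightarrow x\in C)$ & $xB,xC$\\
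\df{clel} & & $B\in C\leftrightarrow\exists x(x=B\land x\in C)$ & $xB,xC$\\ \hline
\ax{rep} & & $\forall w\exists y\forall z(\forall y\,\vph\to z=y)\to{}$ & all pairs from\\
& & $\qquad\exists y\forall z(z\in y\leftrightarrow\exists w(w\in x\land\forall y\,\vph))$ & $x,y,z,w$\\ \hline
\end{tabular}
\vspace*{4pt}
\caption{Axioms of $\sys$. The logical axioms have been renumbered since \cite{carneiro}.}\label{tab:ax}
\end{table}

\begin{remark}
We leave out the eliminable definitions of the database, its redundant restatements of axioms, and axioms that go beyond \zfc. We also omit the hypotheses it attaches to \df{cleq} and \df{clel}, which are pure theorems. In \df{clab}, proper substitution is written with an intermediate variable, as in recent versions of \setmm. The older form used in \cite{carneiro} is equivalent over the full set of logical axioms, but our results on dropping axioms from $\sys$ refer to the form displayed here.
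\end{remark}

By \cite{tarski,km}, every logically valid pure formula, with all variables distinct, is provable from \ax{mp}, \ax{gen} and \ax{1} through \ax{9}. Hence every pure theorem of \zfc, with all variables distinct, is a theorem of $\sys_0$. We use this freely.

\begin{definition}
A \emph{\zfc-structure} is a first-order structure $\M=\ang{M,\ep,\dots}$, possibly with further relations, that satisfies the six pure set axioms and every instance of \ax{rep} in its own language, with parameters.
\end{definition}

\subsection{Registers}\label{sec:reg}

In Carneiro's model, the value of each object variable is stored separately. We allow several variables to share a store, and we allow a store to hold more information than their values. Interpreting quantifiers by transitions between abstract states is a familiar idea from modal and algebraic logic \cite{abn}. What matters here is that variables sharing a store are not fresh for each other, so that an unbundled axiom never has two of them as values of its set variables.

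Fix a structure $\M=\ang{M,\ep,\dots}$ satisfying extensionality. ``Definable'' means first-order definable in $\M$ with parameters.

\begin{definition}
A \emph{register} consists of a nonempty definable set $Q\subseteq M^k$ of \emph{states} and a nonempty finite set of \emph{ports}. Each port $p$ has a definable value map $q\mapsto p(q)\in M$ and a definable write map $(q,m)\mapsto q[p\to m]\in Q$, such that $p(q[p\to m])=m$ for all $q\in Q$ and $m\in M$.
\end{definition}

A register may satisfy the \emph{overwrite} and \emph{restore} laws, for all ports $p$:
\[
\text{(O)}\quad q[p\to m][p\to n]=q[p\to n],\qquad\qquad
\text{(R)}\quad q[p\to p(q)]=q.
\]

Take a countably infinite family of registers with disjoint sets of ports. A \emph{world} $s$ is a choice of a state for each register. For a port $x$, we define $x(s)$ and $s[x\to m]$ by acting on the register of $x$ alone. Writes to different registers commute. We say that $x$ \emph{disturbs} $y$ if $x\ne y$ and $y(s[x\to m])\ne y(s)$ for some $s,m$. This is possible only within one register.

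\begin{definition}\label{def:interp}
The \emph{interpretation associated with the family} is as follows.
\begin{itemize}
\item $\uv_\mathrm{set}$ is the set of ports. $\uv_\mathrm{wff}$ is the set of maps $\vph$ from worlds to $\bool$ given by a definable condition on the states of finitely many registers. $\uv_\mathrm{class}$ is the set of maps $B$ from worlds to subsets of $M$ such that $m\in B(s)$ is a definable condition on $m$ and the states of finitely many registers. $\uv_\vdash$ contains only the constant map with value true.
\item Two ports are fresh if they belong to different registers. A port is fresh for a wff or class value if that value does not depend on the state of the port's register. Any two wff or class values are fresh.
\item The connectives act pointwise. Writing $\overline m=\{n\in M\mid n\ep m\}$, a port $x$ used as a class has the value $s\mapsto\overline{x(s)}$. Finally,
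\begin{align*}
\pi_\forall(x,\vph)(s)&\iff\vph(s[x\to m])\text{ for all }m\in M,\\
m\in\pi_{\{\mid\}}(x,\vph)(s)&\iff\vph(s[x\to m]),\\
\pi_=(B,C)(s)&\iff B(s)=C(s),\\
\pi_\in(B,C)(s)&\iff B(s)=\overline m\text{ for some }m\in C(s).
\end{align*}
\end{itemize}
\end{definition}

This is indeed an interpretation. Each operation preserves definability. Its result depends only on the registers involved in its arguments, so it also preserves freshness. A finite set of values involves finitely many registers, so some port is fresh for all of them, and constant wff and class values are fresh for everything.

By extensionality, the formulas $x=y$, $x\in y$ and $x\in B$ are true at $s$ exactly when $x(s)=y(s)$, $x(s)\ep y(s)$ and $x(s)\in B(s)$, respectively.

\begin{lemma}\label{lem:check}
The interpretation of Definition~\ref{def:interp} has the following properties.
\begin{enumerate}
\item The class axioms hold, as do all logical axioms except possibly \ax{6} and the four auxiliary ones.
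\item \ax{6} is true for the ports $x,y$ unless $x$ disturbs $y$.
\item \ax{10} holds if all registers satisfy \textup{(O)}.
\item \ax{11} is true for $x,y$ unless they are different ports of one register.
\item \ax{12} is true for $x,y$ if all registers satisfy \textup{(R)} and $x$ does not disturb $y$.
\item \ax{13} holds if no port disturbs another.
\item If $\M$ is a \zfc-structure, the six pure set axioms hold. If in addition all registers satisfy \textup{(O)}, then \ax{rep} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the same letter for a variable and its value, and evaluate at a world $s$.
\begin{itemize}
\item The propositional axioms, \ax{gen}, \ax{4}, \ax{7}, \ax{8} and \ax{9} are immediate from the definitions.

\item \ax{5}, \df{cleq}, \df{clel}: By freshness, writing to $x$ does not change $\vph$, $B$ or $C$. This gives \ax{5}, and turns the right sides of the other two into the definitions of $\pi_=$ and $\pi_\in$.

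\item \df{clab}: Since $z$ is fresh for $x$ and $y$, the right side evaluates to $\vph(s[z\to x(s)][y\to x(s)])$. The two writes commute and $z\fresh\vph$, so this equals $\vph(s[y\to x(s)])$, which is the left side.

\item \ax{6}: Write $y(s)$ to $x$.

\item \ax{10}: By (O), $\forall x\,\vph$ has the same value at $s$ and at every $s[x\to m]$.

\item \ax{11}: Either $x$ and $y$ are the same port, or their writes commute.

\item \ax{12}: This is clear if $x$ and $y$ are the same port. Otherwise, suppose that $x(s)=y(s)$ and that $\forall y\,\vph$ is true at $s$. Then $\vph(s)$ is true by (R). If $x=y$ is true at $s[x\to m]$, then $m=y(s)=x(s)$, so $s[x\to m]=s$ by (R).

\item \ax{13}: If $x(s)\ne y(s)=z(s)$, then $x$ is neither $y$ nor $z$, so writing to $x$ leaves their values alone.

\item The pure set axioms: The variables lie in different registers, so writing to one of them changes its value and none of the others. By induction, a pure formula in these variables is true at $s$ exactly when $\M$ satisfies it under the assignment $x\mapsto x(s)$.

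\item \ax{rep}: The ports $x,y,z,w$ lie in four different registers. Let $r(a,b)$ mean that $\vph(s[w\to a][z\to b][y\to n])$ for all $n$. This relation is definable, with finitely many states of $s$ among the parameters. Each occurrence of $\forall y\,\vph$ in the axiom is evaluated after writing some $a,m,b$ to $w,y,z$, in some order. By commutation and (O), its value there is $r(a,b)$. So the axiom at $s$ is the instance of replacement in $\M$ for the relation $r$ and the set $x(s)$.\qed
\end{itemize}
\end{proof}

\section{Examples of models}\label{sec:ex}

\subsection{Standard models}\label{sec:std}

The \emph{plain register} has $Q=M$ and one port $p$, with $p(q)=q$ and $q[p\to m]=m$. Let $\std(\M)$ be the interpretation in which every register is plain. Its worlds are ordinary assignments, and all the side conditions on registers in Lemma~\ref{lem:check} are met. We recover Carneiro's theorem in the following form.

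\begin{theorem}\label{thm:std}
If $\M$ is a \zfc-structure, then $\std(\M)$ is a model of $\sys$.
\end{theorem}

\begin{remark}
The construction in \cite{carneiro} admits all predicates of finitely many variables, whether definable or not. Some restriction is needed for a general model of \zfc. If $M$ is countable, there is a map from the members of $\omega^{\M}$ onto $M$, and \ax{rep} applied to its graph would produce a universal set. Requiring definability repairs this and leaves the consistency result of \cite{carneiro} intact.
\end{remark}

\subsection{Nonstandard models}\label{sec:nonstd}

Suppose that $M$ has at least three elements. Call two of them $0$ and $1$, and add these modulo $2$. We define three registers.

\begin{itemize}
\item $R_{11}$ has states $(a,b,t)\in M\times M\times\{0,1\}$ and ports $p,p'$ with values $a,b$. Let $\lambda(a,b)$ be $1$ if $a=b=0$, and $0$ otherwise. The writes are
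\begin{align*}
(a,b,t)[p\to m]&=(m,b,t+\lambda(a,b)+\lambda(m,b)),\\
(a,b,t)[p'\to m]&=(a,m,t).
\end{align*}
Both (O) and (R) hold, since repeated values of $\lambda$ cancel. Neither port disturbs the other.

\item $R_{12}$ has states $(a,t)\in M\times\{0,1\}$ and one port $p$ with value $a$. The write is $(a,t)[p\to m]=(m,0)$. It satisfies (O).

\item $R_{13}$ has $Q=M$ and ports $p,p'$. Let $\tau$ exchange $0$ and $1$ and fix everything else, and put
\[p(q)=q,\qquad p'(q)=\tau(q),\qquad q[p\to m]=m,\qquad q[p'\to m]=\tau(m).\]
Both (O) and (R) hold. Writing to either port can produce any state, so $\forall p$ and $\forall p'$ are the same operation.
\end{itemize}

\begin{theorem}\label{thm:nonstd}
Let $\M$ satisfy extensionality and have at least three elements, and let $Z\subseteq\{\ax{11},\ax{12},\ax{13}\}$. There is an interpretation over $\M$ in which the axioms in $Z$ fail and all other logical and class axioms hold. If $\M$ is a \zfc-structure, the set axioms hold too. If $\ax{12}\in Z$, it fails even with $x,y$ distinct.
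\end{theorem}

\begin{proof}
Take one copy of $R_n$ for each axiom number $n$ in $Z$, and infinitely many plain registers. All of them satisfy (O), so Lemma~\ref{lem:check} leaves four axioms to consider. Only the ports of $R_{13}$ disturb each other.
\begin{itemize}
\item \ax{6}: If $x,y$ are the two ports of $R_{13}$, write a fixed point of $\tau$ to $x$. The lemma covers the other cases.

\item \ax{11}: If $R_{11}$ is not present, the only register that can have two ports is $R_{13}$, whose two quantifiers coincide. So the axiom holds. In $R_{11}$ we have
\[(0,0,0)[p\to1][p'\to1]=(1,1,1),\qquad(0,0,0)[p'\to1][p\to1]=(1,1,0).\]
Let $\vph$ say that the state is not $(1,1,0)$. In the state $(0,0,0)$, the formula $\forall p\forall p'\vph$ is true and $\forall p'\forall p\,\vph$ is false.

\item \ax{12}: If $R_{12}$ is not present, all registers satisfy (R). The only case not covered by the lemma is that of the two ports of $R_{13}$. There $\forall y\,\vph$ equals $\forall x\,\vph$, which implies $\forall x(x=y\to\vph)$. If $R_{12}$ is present, let $y$ be its port, let $x$ be plain, and let $\vph$ say that $t=0$. Take a world with $t=1$ and $x(s)=y(s)$. Then $\forall y\,\vph$ is true and $\forall x(x=y\to\vph)$ is false, while $x\fresh y$.

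\item \ax{13}: This holds by the lemma if $R_{13}$ is not present. Otherwise, let $x=p$ and $y=p'$, and let $z$ be plain. Take a world where $R_{13}$ is in state $0$ and $z$ has value $1$. Then $\lnot x=y$ and $y=z$ are true. Writing $1$ to $x$ changes the value of $y$ to $0$, so $\forall x\,y=z$ is false.\qed
\end{itemize}
\end{proof}

\section{Applications}\label{sec:application}

\subsection{Independence proofs}\label{sec:independence}

\begin{corollary}\label{cor:indep}
None of \ax{11}, \ax{12} and \ax{13} is provable from the other logical axioms. If \zfc\ is consistent, none of them is provable from the other axioms of $\sys$.
\end{corollary}

\begin{proof}
Apply soundness to Theorem~\ref{thm:nonstd} with $Z$ a singleton. Use $\M=\ang{\{0,1,2\},<}$ for the first claim and a model of \zfc\ for the second.\qed
\end{proof}

Jubin's system TMM \cite{jubin} consists of classical propositional calculus, \ax{gen}, \ax{4}, \ax{5}, \ax{10}, \ax{11} (there called \textsf{ALLcomm}), the reflexive, symmetric and transitive laws of equality, equality axioms for any nonlogical predicates, and the following:
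\begin{itemize}
\item \textsf{spec}: $\forall x\,\vph\to\vph$;
\item \textsf{denot}: $x=x\to\exists y\,y=x$, with $x,y$ distinct;
\item \textsf{subst}: $\forall x(x=y\to(\vph\to\forall x(x=y\to\vph)))$, with $y$ distinct from $x$ and $\vph$;
\item \textsf{ALLeq}: $\forall x\,x=y\to(\forall x\,\vph\to\forall y\,\vph)$;
\item \textsf{genEq}: $\lnot\forall x\,x=y\to(\lnot\forall x\,x=z\to(y=z\to\forall x\,y=z))$.
\end{itemize}

\begin{corollary}\label{cor:tmm}
Each of \textup{\textsf{ALLcomm}} and \textup{\textsf{genEq}} is independent in \textup{TMM}.
\end{corollary}

\begin{proof}
Take the interpretations over $\ang{\{0,1,2\},<}$ for $Z=\{\ax{11}\}$ and $Z=\{\ax{13}\}$, and let the nonlogical predicates of TMM be always true. In both, \textsf{spec} and \textsf{subst} follow from (R), and \textsf{denot} follows from \ax{6}.

The formula $\forall x\,x=y$ is true everywhere if $x,y$ are the same port. Otherwise it is false everywhere: write to $x$ a value other than $y(s)$, or write $0$ if $x,y$ are the ports of $R_{13}$. Hence \textsf{ALLeq} holds in both interpretations.

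In the first interpretation no port disturbs another, so \textsf{genEq} holds, while \textsf{ALLcomm} fails. In the second, \textsf{ALLcomm} holds. Our counterexample to \ax{13} there uses three different ports, so it also refutes \textsf{genEq}.\qed
\end{proof}

\subsection{Redundancy proofs}\label{sec:redundant}

Theorem~\ref{thm:nonstd} does not let \ax{10} fail, and we now show that over the set axioms it cannot fail alone. All derivations in this subsection take place in $\sys_0$.

By \ax{gen} and \ax{4}, each $\forall x$ is a normal modal operator, so provable implications may be used under it. By \ax{6} and \ax{7}, equality of set variables is an equivalence relation. Say that $x$ is \emph{absent} from $\theta$ if it is distinct from every variable of $\theta$. In that case \ax{5} and \ax{6} make $\theta$, $\forall x\,\theta$ and $\exists x\,\theta$ equivalent, so an assumption $\theta$ remains available under a quantifier on $x$. Moreover, if $\exists x\,\delta$ and $\delta\to\theta$ are provable, then so is $\theta$. We call this step \emph{eliminating} $x$.

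If $a$ is absent from $\theta$, then \ax{5} and \ax{12} give
\begin{equation}\label{eq:12}
x=a\land\theta\to\forall x(x=a\to\theta).
\end{equation}
Apply this to $\lnot\theta$ with a new dummy $a$, use \ax{6}, and eliminate $a$. The result is
\begin{equation}\label{eq:sp}
\forall x\,\theta\to\theta.
\end{equation}

\begin{lemma}\label{lem:10}
\ax{10} is a theorem of $\sys_0$.
\end{lemma}

\begin{proof}
Let $\chi$ be $\forall y\,\psi$, so that the goal is $\lnot\chi\to\forall y\lnot\chi$. Take dummies $a,x,z,w$ and put
\begin{align*}
\vph&:=(w\in a\land z=w)\lor(w\notin a\land\psi),\\
\theta&:=(w\in a\land z=w)\lor(w\notin a\land\chi),\\
\rho&:=\forall z(z\in y\leftrightarrow\exists w(w\in x\land\theta)).
\end{align*}
The variable $y$ is absent from $w\in a$ and from $z=w$. Splitting into cases on these two formulas gives $\forall y\,\vph\leftrightarrow\theta$. So \ax{rep} yields
\begin{equation}\label{eq:rep10}
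\forall w\exists y\forall z(\theta\to z=y)\to\exists y\,\rho.
\end{equation}

If $w\in a$, then $y=w$ implies $\forall z(\theta\to z=y)$, and we have $\exists y\,y=w$. If $w\notin a$, then $\lnot\chi$ implies $\forall z(\theta\to z=y)$, because $z$ is absent from $\chi$. In either case $\exists y\lnot\chi$ implies $\exists y\forall z(\theta\to z=y)$. As $w$ is absent from $\exists y\lnot\chi$, this formula implies the antecedent of \eqref{eq:rep10}.

Next let $\delta$ be a pure formula saying $a\subsetneq x$, with new dummies as bound variables. Under $\delta\land\chi$, a member of $x$ outside $a$ witnesses $\exists w(w\in x\land\theta)$ for every $z$. Then $\rho$ gives $\forall z\,z\in y$, which \zfc\ refutes. Under $\delta\land\lnot\chi$, the formula $\exists w(w\in x\land\theta)$ is equivalent to $z\in a$, so $\rho$ gives $y=a$. Thus $\delta\land\rho\to y=a\land\lnot\chi$. Now $y$ is absent from $\delta$, and \zfc\ proves $\exists x\,\delta$. Combining this with \eqref{eq:rep10} and eliminating $x$, we obtain
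\[\exists y\lnot\chi\to\exists y(y=a\land\lnot\chi).\]
By \eqref{eq:12}, the formula $y=a\land\chi$ contradicts the right side. Eliminating $a$ gives
\begin{equation}\label{eq:four}
\forall y\,\psi\to\forall y\forall y\,\psi.
\end{equation}
This theorem has no distinct variable conditions, so any wff may replace $\psi$ in it.

Finally, from $y=a\land\lnot\chi$ we obtain in turn
\[\forall y(y=a\to\lnot\chi),\qquad\forall y\forall y(y=a\to\lnot\chi),\qquad\forall y\lnot\forall y\,\chi,\qquad\forall y\lnot\chi,\]
by \eqref{eq:12}, \eqref{eq:four}, \ax{6} and \eqref{eq:four} again. Eliminating $a$ finishes the proof.\qed
\end{proof}

\begin{remark}
This derivation cannot avoid \ax{rep}, if \zfc\ is consistent. Add to the plain registers one with states $(a,t)\in M\times\{0,1\}$ and a port $p$ of value $a$, where writing $a$ does nothing and writing $m\ne a$ gives $(m,1)$. This register satisfies (R), so over a \zfc-structure Lemma~\ref{lem:check} gives every axiom other than \ax{10} and \ax{rep}. If $\vph$ says that the state is not $(0,0)$, then $\forall p\,\vph$ is false at $(0,0)$ and true at $(0,0)[p\to1]$. So \ax{10} fails, in agreement with the result announced for TMM in \cite{jubin}.
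\end{remark}

By \eqref{eq:sp} and Lemma~\ref{lem:10}, each $\forall x$ obeys the modal logic S5. Call $\theta$ \emph{$x$-closed} if $\theta\to\forall x\,\theta$ is provable. We use two standard facts about S5. First, the $x$-closed formulas include every $\forall x\,\theta$ and are closed under the connectives. Second, $\exists x\,\delta\to\theta$ is provable if and only if $\delta\to\forall x\,\theta$ is.

\begin{lemma}\label{lem:11}
The statement $\forall w\forall z\,\psi\to\forall z\forall w\,\psi$, with $w,z$ distinct, is a theorem of $\sys_0$.
\end{lemma}

\begin{proof}
Take dummies $a,x,y,y'$, and write $[a]\theta$ for $\forall w(w=a\to\theta)$. Let $\chi$ be either $\forall z\,\psi$ or its negation, so that $\chi$ is $z$-closed. By \eqref{eq:12} and \eqref{eq:sp}, $w=a$ implies both $\chi\leftrightarrow[a]\chi$ and $\lnot\chi\leftrightarrow[a]\lnot\chi$. It therefore implies
\begin{equation}\label{eq:neg}
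[a]\lnot\chi\leftrightarrow\lnot[a]\chi.
\end{equation}
This formula is $w$-closed, so by \ax{6} it is provable outright.

Apply \ax{rep} to $\vph:=(w=a\land\lnot\chi)$, from which $y$ is absent. Since $z$ is distinct from $w$ and $a$, the formula $\lnot\vph$ is $z$-closed, so it implies $\forall z(\vph\to z=y)$. Hence $[a]\chi$, which is equivalent to $\forall w\lnot\vph$, implies the antecedent of \ax{rep}. Under the assumption $a\in x$, the formula $\exists w(w\in x\land\vph)$ is equivalent to $\lnot[a]\chi$. As \zfc\ proves $\exists x\,a\in x$, we can eliminate $x$ to get
\begin{equation}\label{eq:almost}
[a]\chi\to\exists y\forall z(z\notin y\to[a]\chi).
\end{equation}

Now put
\[\alpha:=[a]\forall z\,\psi,\qquad\beta:=\forall z(z\notin y\to\alpha),\qquad\beta':=\forall z(z\notin y'\to\lnot\alpha).\]
The two choices of $\chi$ in \eqref{eq:almost}, together with \eqref{eq:neg}, give $\alpha\to\exists y\,\beta$ and $\lnot\alpha\to\exists y'\beta'$. Since \zfc\ proves $\exists z(z\notin y\land z\notin y')$, we have $\beta'\to\lnot\beta$. As $y'$ is absent from $\beta$, it follows that $\beta\to\alpha$. But $\beta$ is $z$-closed, so $\beta\to\forall z\,\alpha$. As $y$ is absent from $\forall z\,\alpha$, we conclude that $\alpha\to\forall z\,\alpha$.

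Let $\gamma$ be $\forall w\forall z\,\psi$. It implies $\alpha$, hence $\forall z\,\alpha$, hence $\forall z\forall w(w=a\to\psi)$ by \eqref{eq:sp}. By S5 we get $\exists w\exists z\,\gamma\to(w=a\to\psi)$. Eliminating $a$ gives $\exists w\exists z\,\gamma\to\psi$, and S5 turns this into $\gamma\to\forall z\forall w\,\psi$.\qed
\end{proof}

\subsection{G\"odel's completeness theorem}\label{sec:godel}

We begin with arbitrary formal systems. Here it is enough to modify the model of \cite[\S4.2]{carneiro} so that it depends on the statement in question.

\begin{theorem}\label{thm:general}
In a formal system with infinitely many variables of each variable type, a statement $\ang{D,H,A}$ with typecodes in $\tc$ is a theorem if and only if it holds in every model.
\end{theorem}

\begin{proof}
One direction is soundness. For the other, let $K$ be the closure of $H$ relative to $D^*$, and let $\uv_c$ be the set of members of $K$ with typecode $c$. Let $e\fresh e'$ mean that every variable of $e$ is distinct from every variable of $e'$. For a new dummy $v$, the expression $\vh_v$ is fresh for any given finite set.

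A valuation $\mu$ determines a substitution $\hat\mu$ with $\hat\mu(\vh_v)=\mu(v)$. Put $\eta_\mu(e)=\hat\mu(e)$ if this lies in $K$, and leave it undefined otherwise. The laws of an interpretation follow because ${\cal V}(\hat\mu(e))=\bigcup_{v\in{\cal V}(e)}{\cal V}(\mu(v))$, and because the substitution determined by $\sigma(\mu)$ is $\hat\mu\circ\sigma$. The axioms hold by the closure property of $K$.

The valuation $v\mapsto\vh_v$ respects $D$ and makes every hypothesis defined. So if the statement holds in this model, then $A\in K$.\qed
\end{proof}

For $\sys$ we want a countermodel of the form $\std(\M)$, and this uses two known results. The first is a group of theorems of \setmm\ \cite{setmm}, proved there from the logical axioms with no distinct variable conditions. They concern the formula $\iota(x,y):=\forall x\,x=y$, which Megill \cite{megill} uses to express that $x$ and $y$ are the same variable:
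\begin{itemize}
\item \texttt{hbae}: $\iota(x,y)\to\forall z\,\iota(x,y)$;
\item \texttt{axc11}: $\iota(x,y)\to(\forall x\,\vph\to\forall y\,\vph)$;
\item \texttt{axc9}: $\lnot\iota(z,x)\to(\lnot\iota(z,y)\to(x=y\to\forall z\,x=y))$.
\end{itemize}

The second is Tarski's representation theorem. A \emph{cylindric algebra} of dimension $I$ is a Boolean algebra with commuting S5 possibility operators $c_i$ and constants $d_{ij}$, for $i,j\in I$, such that $d_{ii}=1$ and
\begin{align}
d_{ij}&=c_k(d_{ik}\land d_{kj})&&\text{for }k\notin\{i,j\},\label{eq:c6}\\
0&=c_i(d_{ij}\land b)\land c_i(d_{ij}\land\lnot b)&&\text{for }i\ne j.\label{eq:c7}
\end{align}
It is \emph{locally finite} if $\Delta b=\{i\mid c_ib\ne b\}$ is finite for each $b$. In infinite dimension, such an algebra is a subdirect product of regular cylindric set algebras \cite[\S3.2]{hmt}. We use this in the following form.

\begin{proposition}[Tarski]\label{prop:rep}
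Let $b_0\ne1$ in a locally finite cylindric algebra of countably infinite dimension $I$. There are a nonempty set $M$ and a Boolean homomorphism $h$ into the algebra of maps $M^I\to\bool$, such that $h(b_0)$ is not constantly true and:
\begin{itemize}
\item $h(d_{ij})(s)$ is true if and only if $s(i)=s(j)$;
\item $h(c_ib)(s)$ is true if and only if $h(b)(s[i\to m])$ is true for some $m\in M$;
\item $h(b)(s)$ depends only on the restriction of $s$ to $\Delta b$.
\end{itemize}
\end{proposition}

\begin{theorem}[Completeness of $\sys$]\label{thm:main}
For any statement $\Sigma=\ang{D,H,A}$ in the language of $\sys$, the following are equivalent.
\begin{enumerate}
\item $\Sigma$ holds in $\std(\M)$ for every \zfc-structure $\M$.
\item $\Sigma$ is a theorem of $\sys$.
\item $\Sigma$ is a theorem of $\sys$ without \ax{10}.
\end{enumerate}
If $\Sigma$ is unbundled, these are also equivalent to its being a theorem of $\sys_0$.
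\end{theorem}

\begin{proof}
Items 2 and 3 are equivalent by Lemma~\ref{lem:10}, and they imply item 1 by Theorem~\ref{thm:std} and soundness. It remains to find a countermodel in two cases: when $\Sigma$ is not a theorem of $\sys$, and when $\Sigma$ is unbundled and not a theorem of $\sys_0$. We treat them together.

Expressions with a typecode other than $\vdash$ are always derivable and always defined, so we may regard $A$ and the members of $H$ as asserted wffs. Let $X$ be the set of set variables of $\Sigma$. Let $F$ be the set of wffs whose wff and class variables all occur in $\Sigma$. Write $\vdash\theta$ if $\theta$ is in the closure of $H$ relative to $D^*$, in the system under consideration. Thus $\nvdash A$.

\smallskip\noindent\emph{Step 1: deciding which variables coincide.}
We find a wff $E$ and an equivalence relation $\sim$ on the set variables with the following properties, where $\vdash_E\theta$ means $\vdash E\to\theta$.
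\begin{itemize}
\item[(a)] $\vdash_E$ is closed under \ax{mp} and \ax{gen}, and $\nvdash_EA$.
\item[(b)] If $x\sim y$, then $\vdash_Ex=y$ and $\vdash_E\forall x\,\theta\leftrightarrow\forall y\,\theta$.
\item[(c)] If $z\not\sim x$ and $z\not\sim y$, then $\vdash_Ex=y\to\forall z\,x=y$.
\item[(d)] If $x$ and $y$ are distinct, then $x\not\sim y$.
\end{itemize}
In the unbundled case, take a tautology for $E$ and the identity for $\sim$. Then (c) is an instance of \ax{5}.

In the general case, consider the conjunctions that contain one of $\iota(x,y)$ and $\lnot\iota(x,y)$ for each $(x,y)\in X^2$. Their disjunction is a tautology, so one of them, $E$, satisfies $\nvdash E\to A$. By \texttt{hbae} and S5, $E$ is $z$-closed for every $z$, which gives (a).

Let $x\sim y$ mean $\vdash_E\iota(x,y)$. This relation is reflexive, and it is symmetric by \texttt{axc11}. It is transitive because $\iota(y,z)$ implies $\forall x\,y=z$, by \texttt{hbae} and \eqref{eq:sp}. Property (b) follows from \eqref{eq:sp} and \texttt{axc11}. For distinct $x,y$, the formula $\lnot\iota(x,y)$ is a pure theorem of \zfc, which gives (d). Any two different set variables either both lie in $X$ or are distinct. So $x\not\sim y$ always implies $\vdash_E\lnot\iota(x,y)$, and (c) follows from \texttt{axc9}.

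\smallskip\noindent\emph{Step 2: a cylindric algebra.}
Let $I$ be the set of $\sim$-classes. By (d), it consists of the finite set $J$ of classes of members of $X$, together with one class for each dummy set variable. Take the Boolean algebra of $F$ modulo $\vdash_E$-provable equivalence. For classes $i,j$ containing $x,y$, let $c_i$ be $\exists x$ and let $d_{ij}$ be $x=y$. These are well defined by (a) and (b).

The $c_i$ are S5 operators. They commute by \ax{11} in the general case, and by Lemma~\ref{lem:11} in the unbundled case. Clearly $d_{ii}=1$. Equation \eqref{eq:c6} follows from the laws of equality, since $c_kd_{ij}=d_{ij}$ by (c) and $c_kd_{ik}=1$ by \ax{6}.

For \eqref{eq:c7}, let $x\not\sim y$ and take a new dummy $a$. From $x=y\land y=a\land\theta$ we get $\forall x(x=a\to\theta)$ by \eqref{eq:12}, and $\forall x\,y=a$ by (c). Together these give $\forall x(x=y\to\theta)$. Eliminating $a$ and using S5, we obtain $\vdash_E\exists x(x=y\land\theta)\to\forall x(x=y\to\theta)$, as required.

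If $x$ is absent from $\theta$, its class is not in $\Delta\theta$. So $\Delta\theta$ contains only members of $J$ and dummies occurring in $\theta$, and the algebra is locally finite. Apply Proposition~\ref{prop:rep} with $b_0=A$ to obtain $M$ and $h$. For $s\in M^I$, we let $s(x)$ and $s[x\to m]$ refer to the class of $x$.

\smallskip\noindent\emph{Step 3: the structure.}
Given set variables $x,y$, take two new dummies $e,e'$. By \ax{8} and \ax{9}, $e=x\land e'=y$ implies $x\in y\leftrightarrow e\in e'$. Therefore
\[h(x\in y)(s)=h(e\in e')(s[e\to s(x)][e'\to s(y)]).\]
The right side depends only on $s(x)$ and $s(y)$, and the same $e,e'$ can be used for any two given pairs of variables. So there is a single relation $\ep$ on $M$ such that $h(x\in y)(s)$ means $s(x)\ep s(y)$, for all $x,y$. On pure formulas, $h$ is now ordinary satisfaction in $\ang{M,\ep}$. Writing the six pure set axioms with dummies, we see that $\ang{M,\ep}$ satisfies them. In particular it satisfies extensionality.

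For each wff variable $\vph$ of $\Sigma$, there is a relation $P_\vph\subseteq M^J$ such that $h(\vph)(s)$ means $P_\vph(s|_J)$. For a class variable $B$ of $\Sigma$ and a new dummy $e$, \df{clel} gives $h(x\in B)(s)=h(e\in B)(s[e\to s(x)])$. As before, there is then a single relation $P_B\subseteq M^J\times M$ such that $h(x\in B)(s)$ means $P_B(s|_J,s(x))$, for all $x$.

Let $\M$ be $\ang{M,\ep}$ expanded by all the $P_\vph$ and $P_B$, and index the registers of $\std(\M)$ by $I$. Let $\mu$ send each set variable to the port of its class, and put
\[\mu(\vph)(s)=P_\vph(s|_J),\qquad\mu(B)(s)=\{m\mid P_B(s|_J,m)\}.\]
The remaining variables get arbitrary values. Write $\eta$ for evaluation under $\mu$.

\smallskip\noindent\emph{Step 4: $h$ agrees with $\eta$.}
We prove by simultaneous induction that $h(\theta)=\eta(\theta)$ for $\theta\in F$, and that
\begin{equation}\label{eq:class}
h(x\in C)(s)\iff s(x)\in\eta(C)(s)
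\end{equation}
for every set variable $x$ and every class term $C$ built from the variables allowed in $F$. In each case below, $e$ is a new dummy, so the values of the subterms do not depend on $s(e)$.
\begin{itemize}
\item For variables of all three types, the claims hold by Step 3. For $\lnot$, $\to$ and $\forall$, they follow from Proposition~\ref{prop:rep}.
\item $\{y\mid\theta\}$: By \df{clab}, the left side of \eqref{eq:class} is $h(\theta)(s[e\to s(x)][y\to s(x)])$. By induction this equals $\eta(\theta)(s[y\to s(x)])$, which is the right side.
\item $B=C$: By \df{cleq} and \eqref{eq:class} for the terms $B$ and $C$, $h(B=C)(s)$ says that $\eta(B)(s)$ and $\eta(C)(s)$ have the same elements.
\item $B\in C$: By \df{clel}, $h(B\in C)(s)$ says that $h(e=B)$ and $h(e\in C)$ are both true at some $s[e\to m]$. The previous case applies to $e=B$, since it uses only \eqref{eq:class} for $e$ and $B$. So the condition is that $\overline m=\eta(B)(s)$ and $m\in\eta(C)(s)$ for some $m$, which is the definition of $\pi_\in$.
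\end{itemize}

\smallskip\noindent\emph{Step 5: the countermodel.}
Let $x_1,\dots,x_k$ represent the classes in $J$. For dummies $e_1,\dots,e_k$, the wff
\[\exists x_1\cdots\exists x_k(x_1=e_1\land\dots\land x_k=e_k\land\vph)\]
has value $P_\vph(s(e_1),\dots,s(e_k))$ at $s$. Putting $e\in B$ in place of $\vph$ expresses $P_B$ in the same way. Thus every first-order formula in the language of $\M$, written with dummies as its variables, translates to a member of $F$ with the same meaning under $\eta$. An instance of replacement translates to an instance of \ax{rep}, which $h$ makes constantly true. By Step 4, $\M$ is a \zfc-structure.

The valuation $\mu$ respects $D$. For a pair of set variables, this is (d). If $\{x,\vph\}\in D$ or $\{x,B\}\in D$, then $x$ is absent from $\vph$, or from $e\in B$ for a dummy $e$. So $\mu(\vph)(s)$, or $\mu(B)(s)$, does not depend on $s(x)$. Pairs without a set variable are always fresh. Finally, Step 4 shows that $\eta$ makes every hypothesis constantly true and does not do so for $A$. Hence $\Sigma$ fails in $\std(\M)$.\qed
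\end{proof}

\begin{corollary}\label{cor:exact}
Suppose that \zfc\ is consistent, and remove from $\sys$ a subset $Z$ of $\{\ax{10},\ax{11},\ax{12},\ax{13}\}$.
\begin{enumerate}
\item All theorems remain provable if and only if $Z\subseteq\{\ax{10}\}$.
\item All unbundled theorems remain provable if and only if $\ax{12}\notin Z$.
\end{enumerate}
Moreover, neither \ax{11} nor \ax{13} can be replaced in $\sys$ by any set of unbundled theorems.
\end{corollary}

\begin{proof}
The ``if'' directions are contained in Theorem~\ref{thm:main}. The ``only if'' directions follow from Theorem~\ref{thm:nonstd} and soundness, where for item 2 we use \ax{12} with $x,y$ distinct. For the last claim, every unbundled theorem is already provable in $\sys_0$. Adding such theorems therefore does not strengthen $\sys$ without \ax{11}, or $\sys$ without \ax{13}, and Corollary~\ref{cor:indep} applies.\qed
\end{proof}

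\end{document}
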